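# Which Databases Can Argue? An Expressiveness Trichotomy for Functional and Unary Inclusion Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every argumentation framework can be written as an inconsistent database with functional and inclusion dependencies. In the translation of Mahmood, Hecher and Ngonga Ngomo, however, the dependencies change with the framework. We determine which *fixed* sets of functional dependencies (with non-empty left-hand sides) and unary inclusion dependencies can express Dung's theory. An encoding may use auxiliary tuples and may declare some tuples trusted. Extensions are read off the subset-repairs that keep the trusted tuples.

Every such set of dependencies belongs to one of three decidable classes. In the first, the admissible, complete and stable extensions of every framework can be encoded in polynomial time with one trusted tuple. In the second, polynomial-time encodings still exist, but unless P = NP they need unboundedly many trusted tuples. In the third, some framework has no encoding of any size, and this holds unconditionally. The two borders are also P versus NP-complete dichotomies, for deciding whether a given tuple, or a given set of tuples, survives in some repair.

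## 1 Introduction

Dung's argumentation frameworks (AFs) [7] describe conflicting information by a directed graph of attacks. Their semantics select the sets of arguments that can be accepted together. Database repairs [2] serve a similar purpose for data that violate integrity constraints: they select the sets of tuples that can be kept together.

The two formalisms are closely linked. A database with functional dependencies (FDs) and inclusion dependencies (IDs) can be turned into an AF [16]. Conversely, Mahmood, Hecher and Ngonga Ngomo [15] turn every AF into a database with FDs and unary IDs, and conclude that these constraints have the expressive power of Dung's theory.

Their construction introduces new attributes and dependencies for each AF. A database system works differently: the constraints are chosen once, and only the data vary. It is therefore natural to ask *which constraints* have the power of Dung's theory. A fixed schema has only $2^{O(n\log n)}$ databases with $n$ tuples, up to renaming of values, whereas $n$ arguments give $2^{\Omega(n^2)}$ different sets of extensions. Auxiliary tuples are thus unavoidable. We also allow *trusted* tuples, which a repair must keep. They play the part that fully covering repairs play in [15].

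In this paper, we answer the question for all finite sets of FDs with non-empty left-hand sides and unary IDs, over any number of relations.

**Contributions.** Table 1 summarizes the results. In detail, we prove the following.

- There is an unconditional gap in expressive power. A set of dependencies either encodes the admissible, complete and stable extensions of all AFs in polynomial time, or fails to encode some AF at any size.
- In the first case, we characterize when one trusted tuple suffices for polynomial-time encodings, assuming P ≠ NP. One FD and one ID on a table with three columns can be enough.
- We obtain two dichotomies in data complexity. One concerns credulous reasoning over repairs. The other concerns the existence of a repair that keeps a given set of tuples.

| Class | Encodings of adm, comp, stab | Trusted tuples | Keeping one tuple | Keeping a set | Refs. |
|---|---|---|---|---|---|
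| wide | polynomial time | one | NP-complete | NP-complete | Thm. 9 |
| medium | polynomial time | unbounded, unless P = NP | P | NP-complete | Thms. 9, 12 |
| thin | none, for some AF | – | P | P | Thms. 14, 15 |

*Table 1: The trichotomy for FDs with non-empty left-hand sides and unary IDs.*

**Related Works.** Chomicki and Marcinkowski [3] show that particular sets of FDs and IDs make reasoning over subset-repairs intractable. They also identify tractable cases, such as one key per relation with foreign keys. Our Lemma 11 extends their argument for that case. Mahmood et al. [17] prove NP-hardness of credulous reasoning for a particular fixed set of constraints.

Classifications are known for optimal repairs under FDs alone [14] and for unary IDs alone on one relation [11]. Hannula and Wijsen [12] classify certain answers under primary keys and unary foreign keys, for repairs that may insert tuples. We know of no published classification of our problems for FDs and IDs together. In argumentation, expressive power is commonly measured by the realizable sets of extensions [8], and we follow that approach.

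Our finite completions rely on counting column values, as in Cosmadakis, Kanellakis and Vardi [4]. Amarilli and Benedikt [1] construct much more general finite completions. The exchange argument in Theorem 14 is in the spirit of the Mendelsohn–Dulmage theorem [18]. The idea of summarizing a large graph by a small represented matroid is taken from Kratsch and Wahlström [13].

## 2 Preliminaries

**Abstract Argumentation.** An AF is a finite directed graph $\mathcal F=(A,R)$ of arguments and attacks. A set $E\subseteq A$ is *conflict-free* if it contains no attack. It *defends* $a$ if it attacks every attacker of $a$. A conflict-free set is

- *admissible* (adm) if it defends its members,
- *complete* (comp) if it consists of exactly the arguments it defends, and
- *stable* (stab) if it attacks all other arguments.

The *grounded* extension is the least complete one, and *preferred* extensions are maximal admissible sets. The *range* of $E$ consists of $E$ and the arguments it attacks. *Semi-stable* and *stage* extensions have maximal range among admissible and conflict-free sets, respectively. We write $\sigma(\mathcal F)$ for the set of extensions under semantics $\sigma$. For $\sigma\in\{\mathrm{adm},\mathrm{comp},\mathrm{stab}\}$, it is NP-complete to decide whether an argument lies in some extension [5, 6].

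**Databases and Repairs.** A schema has finitely many relations, with pairwise disjoint sets of attributes. A *database* is a finite set of tuples over these relations. An FD $X\to Y$ on a relation requires tuples that agree on $X$ to agree on $Y$. A unary ID $p\subseteq q$ requires every value in column $p$ to occur in column $q$.

Throughout, $\Sigma$ is a fixed finite set of FDs with non-empty left-hand sides and unary IDs. A database is *consistent* if it satisfies $\Sigma$. As in [15], a *repair* of $D$ is a consistent subset of $D$, which need not be maximal.

We add to $\Sigma$ all FDs and unary IDs that hold in every consistent database. This does not change the repairs. It is effective, since finite implication for FDs and unary IDs is decidable [4]. We write $p\Rightarrow q$ if $p\neq q$ and $p\subseteq q$ belongs to $\Sigma$. Hence
$$p\Rightarrow q\Rightarrow r\quad\text{implies}\quad p=r\ \text{ or }\ p\Rightarrow r. \tag{1}$$

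For a set $X$ of attributes of one relation, $X^+$ is its closure under the FDs, and $X$ is *closed* if $X^+=X$. Intersections of closed sets are closed. The empty set is closed, since placing $(0,\dots,0)$ and $(1,\dots,1)$ in every relation gives a consistent database. Two tuples $f,g$ of one relation *conflict* if the set $\mathrm{ag}(f,g)$ of attributes on which they agree is not closed.

A *slot* is a pair $(v,q)$ of a value and an attribute. A tuple $f$ *fills* it if $f[q]=v$, and *demands* it if $f[p]=v$ for some $p\Rightarrow q$. A slot is *open* in a database if some tuple demands it and none fills it. Thus a database is consistent iff it is conflict-free and has no open slot.

The problem $\mathrm{Ext}(\Sigma)$ asks, given $T\subseteq D$, whether some repair of $D$ contains $T$. The problem $\mathrm{Cred}(\Sigma)$ is the special case $|T|=1$. Both are in NP.

**Example 1.** Consider the relation Staff(Name, Boss, Office) with the ID $\text{Boss}\subseteq\text{Name}$. We obtain three sets of dependencies by adding one FD:
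$$\Sigma_1:\ \text{Office}\to\text{Name},\qquad \Sigma_2:\ \text{Boss}\to\text{Office},\qquad \Sigma_3:\ \text{Boss}\to\text{Name}.$$
Under $\Sigma_3$, a consistent database has equally many bosses and names. So $\text{Name}\to\text{Boss}$ and $\text{Name}\subseteq\text{Boss}$ are implied as well.

## 3 A Fixed-Schema View of Abstract Argumentation

In this section, we define encodings, introduce the three classes, and state the main theorem.

**Definition 2 (Encoding).** An *encoding* of a family $\mathcal S\subseteq 2^A$ over $\Sigma$ consists of a database $D$, a set $T\subseteq D$ of *trusted* tuples, and a tuple $t_a\in D$ for each $a\in A$, such that
$$\mathcal S=\bigl\{\{a\in A\mid t_a\in P\}\ \bigm|\ P\text{ is a repair of }D\text{ with }T\subseteq P\bigr\}.$$

Several repairs may yield the same set. All our results on encodings also hold if $P$ ranges over maximal repairs only.

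The classification follows what happens when a tuple is added to fill an open slot at attribute $q$. The new tuple may conflict with another tuple, and its other values may open further slots.

A *hazard* of $q$ is an inclusion-minimal non-closed set of attributes of $q$'s relation that does not contain $q$. An *arc* from $q$ to $r$ is a triple $(q,p,r)$, where $p\ne q$ belongs to the relation of $q$ and $p\Rightarrow r$. We call $p$ the *exit* of the arc.

An attribute $q$ is a *role* if $p\Rightarrow q$ for some $p$, and a possibly empty path of arcs leads from $q$ to an attribute with a hazard. The *role graph* consists of the roles and the arcs between them. A *role slot* is a slot whose attribute is a role.

The *branches* of a role are its hazards and its outgoing arcs in the role graph. Every role has a branch. Two distinct branches of a role are *independent*, unless one is an arc and the other is a hazard containing the exit of that arc.

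**Definition 3 (Wide, thin, medium).** The set $\Sigma$ is *wide* if some arc on a cycle of the role graph is independent of another branch of its source. It is *thin* if the following conditions hold.

- **(T1)** No role has two independent branches. For a role $q$, we then let $X_q=\{p\}$ if $q$ has an arc with exit $p$ in the role graph. Otherwise, $X_q$ is the unique hazard of $q$.
- **(T2)** Every role $q$ satisfies $q\in X_q^+$.
- **(T3)** If $q\neq q'$ are roles of one relation, then $q'\in X_q$.
- **(T4)** No two arcs of the role graph enter the same role.

It is *medium* if it is neither wide nor thin.

A wide set violates (T1), so the classes are disjoint. The class of $\Sigma$ is computable from $\Sigma$.

**Example 4.** In Example 1, Name is a role, and it has a loop with exit Boss. Under $\Sigma_1$, the hazard $\{\text{Office}\}$ is independent of this loop, so $\Sigma_1$ is wide. Under $\Sigma_2$, the only hazard of Name is $\{\text{Boss}\}$, and (T2) fails. So $\Sigma_2$ is medium. Under $\Sigma_3$, Boss is a second role, and all four conditions hold. So $\Sigma_3$ is thin.

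**Theorem 5 (Trichotomy).** *Let $\Sigma$ be a finite set of FDs with non-empty left-hand sides and unary IDs, and let $\sigma\in\{\mathrm{adm},\mathrm{comp},\mathrm{stab}\}$.*

1. *If $\Sigma$ is wide, an encoding of $\sigma(\mathcal F)$ with one trusted tuple can be computed from $\mathcal F$ in polynomial time. Both $\mathrm{Cred}(\Sigma)$ and $\mathrm{Ext}(\Sigma)$ are NP-complete.*
2. *If $\Sigma$ is medium, an encoding of $\sigma(\mathcal F)$ can be computed in polynomial time. Unless P = NP, this is impossible with a bounded number of trusted tuples. Here $\mathrm{Cred}(\Sigma)$ is in P and $\mathrm{Ext}(\Sigma)$ is NP-complete.*
3. *If $\Sigma$ is thin, there is an AF $\mathcal F$ such that $\sigma(\mathcal F)$ has no encoding. Both $\mathrm{Cred}(\Sigma)$ and $\mathrm{Ext}(\Sigma)$ are in P.*

A Boolean query is *bravely entailed* by $D$ if it holds in some repair of $D$.

**Corollary 6.** *If $\Sigma$ is wide, brave entailment is NP-complete for some fixed ground atom. Otherwise, it is in P for every fixed union of Boolean conjunctive queries.*

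Both statements are proved at the end of Section 5.

## 4 Inconsistent Databases for AFs

We first build a small pattern of tuples and complete it to a consistent database. The encoding is then a union of many renamed copies of this database.

### 4.1 Consistent DBs via Counting

The completion must not offer new ways of filling the slots of the pattern. Call a database *starred* if the tuples of each relation can be partitioned into *stars* with two properties. Tuples of different stars agree nowhere. Within a star, all pairs of distinct tuples agree on exactly the same closed set.

**Lemma 7.** *Given a starred database $B$, one can compute in polynomial time a consistent database $M\supseteq B$ such that no tuple of $M\setminus B$ fills a slot that is filled in $B$.*

*Proof.* For a database $S$, let $\#S$ be the vector that gives the number of distinct values in each column. Call a vector $n$ *balanced* if $n_p\le n_q$ whenever $p\Rightarrow q$. Consistent databases have balanced vectors, and sums of balanced vectors are balanced. A union of conflict-free databases on disjoint values is conflict-free, and their vectors add up.

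It suffices to find a conflict-free $Z$ such that $n=\#B+\#Z$ is balanced. Indeed, by adding equally many fresh tuples to all relations of $Z$, we may assume that each $n_p$ is at least the number of values in $B$. List distinct values $w_1,w_2,\dots$, starting with those of $B$. Rename each column $p$ of $Z$ bijectively onto those values among $w_1,\dots,w_{n_p}$ that do not occur in column $p$ of $B$. Renaming columns separately preserves conflict-freeness, and the renamed tuples agree nowhere with tuples of $B$. In the union $M$, column $p$ contains exactly $w_1,\dots,w_{n_p}$. Hence $M$ is as required.

We construct $Z$ star by star. For a star with one tuple, add one fresh tuple to every other relation. Together they give the all-ones vector.

Now consider a star of $m\geq2$ tuples of a relation $Q$ that agree on $C$. For every attribute $z\notin C$ of $Q$, some consistent database has two tuples that agree on $C$ but not on $z$. Direct products preserve FDs and IDs. So there is a consistent database $N$, depending only on $Q$ and $C$, with tuples $f,g$ such that $\mathrm{ag}(f,g)=C$.

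Take three disjoint copies $N_0,N_1,N_2$ of $N$, and make the values of different columns distinct. For each attribute $x$ of $Q$ and each $l$ modulo 3, identify $g_l[x]$ with $f_{l+1}[x]$. No two values of one copy are identified. A $Q$-tuple $h$ of $N_l$ and a $Q$-tuple $h'$ of $N_{l+1}$ now agree exactly on the closed set $\mathrm{ag}(h,g_l)\cap\mathrm{ag}(h',f_{l+1})$. So the result $N'$ is conflict-free.

Each column in $C$ has lost two values, and each other column of $Q$ has lost three. Writing $\mathbf 1_X$ for indicator vectors,
$$\#N'=3\,\#N-3\cdot\mathbf 1_Q+\mathbf 1_C .$$
The star has the vector $m\mathbf 1_Q-(m-1)\mathbf 1_C$. Adding $m-1$ copies of $N'$ and $2m-3$ fresh $Q$-tuples gives the balanced vector $3(m-1)\,\#N$. ∎

### 4.2 Extensions via Three-Dimensional Matchings

A *triple system* is a set $\mathcal T\subseteq I\times J\times K$, where $I,J,K$ are disjoint sets of equal size and every element lies in some triple. It is *linear* if distinct triples share at most one element. A *perfect matching* is a subset of $\mathcal T$ that covers each element exactly once.

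**Lemma 8.** *Given a Boolean circuit with inputs $A$, one can compute in polynomial time a linear triple system and triples $\tau_a$, $a\in A$, with the following property. The sets $\{a\mid\tau_a\in\mu\}$, for perfect matchings $\mu$, are exactly the sets accepted by the circuit.*

*Proof.* Convert the circuit into a 3-CNF with auxiliary variables, and apply the reduction of [10, Theorem 3.2]. It gives each variable two groups of triples, for true and false. Every perfect matching contains one group and avoids the other, and the resulting assignments are exactly the satisfying ones. Choose $\tau_a$ from the true group of $a$.

To obtain linearity, replace each triple $(i_0,j_1,k_2)$ by
$$(i_0,j_0,k_0),\ (i_1,j_1,k_1),\ (i_2,j_2,k_2)\qquad\text{and}\qquad(i_1,j_2,k_0),\ (i_2,j_0,k_1),$$
where the other six elements are new. Each of the last two triples meets each of the first three in exactly one element. So a perfect matching contains either exactly the first three, which cover the old triple, or exactly the last two, which avoid it. The first triple takes the place of the old one as $\tau_a$. ∎

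**Theorem 9.** *Suppose that $\Sigma$ is not thin. Given a Boolean circuit, one can compute in polynomial time an encoding of the family it accepts. If $\Sigma$ is wide, one trusted tuple suffices.*

*Proof.* Take the triple system of Lemma 8, with $I=\{1,\dots,m\}$. In the following, all values that are not specified are fresh and pairwise distinct.

An *anchor* for a role slot $(v,q)$ is a tuple with value $v$ at some $p\Rightarrow q$. A *probe* at a role slot $(v,r)$ follows a fixed path of arcs from $r$ to a role with a hazard $X$. It has one tuple for each role on the path. The first tuple fills $(v,r)$. Each later tuple has, at its role, the value that its predecessor has at the exit. The last tuple is called a *site* with hazard $X$.

We *attach* a branch of a role $q$ to a tuple $f$ as follows. For an arc $(q,p,r)$, we add a probe at $(f[p],r)$. For a hazard $X$, we declare $f$ itself a site with hazard $X$.

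**The pattern.** For each $i\in I$ we build a *piece*, and all pieces have the same shape. Each has a first tuple and two disjoint sets of values, its *$J$-values* and its *$K$-values*.

*Case A: $\Sigma$ is wide.* Let $q$ lie on a cycle whose arc at $q$ is independent of a branch $\beta$. Piece $i$ is a sequence of tuples, linked as in a probe, that goes three times around the cycle. Its first tuple fills $(v_i,q)$, and its last tuple has the value $v_{i+1}$ at the exit. Attach $\beta$ to the first tuple of round one and to the first tuple of round two. The values of the two sites on their hazards are the $J$-values and the $K$-values, respectively. Add a single anchor, for $(v_1,q)$.

*Case B: $\Sigma$ is not wide, and (T1) fails at $q$.* The first tuple of piece $i$ fills $(v_i,q)$, and this slot gets an anchor. Attach two independent branches to the first tuple, and define the $J$- and $K$-values as in Case A.

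If both branches are hazards $X$ and $X'$, we make one change. The first tuples of all pieces get the same values on $X\cap X'$, which is closed by minimality. The $J$-values are then those on $X\setminus X'$, and the $K$-values are those on $X'\setminus X$.

*Case C: (T1) holds.* The piece has a first tuple $f$ with a role $q$, and a second tuple $f'$ with a role $q'$. We use the first of the following items that applies.

- If $q\notin X_q^+$ for some role $q$, let $q'=q$, and let $f,f'$ agree exactly on $X_q^+$. If $q$ has an arc, add one probe for it at the common exit value. Otherwise, both tuples are sites with hazard $X_q$.
- If $q'\notin X_q$ for distinct roles $q,q'$ of one relation, let $f'=f$. Attach the arc of $q$ if there is one, and its hazard otherwise.
- Otherwise (T4) fails, for distinct arcs $(q,p,r)$ and $(q',p',r)$. Then $q\ne q'$ by (T1), and so $p\neq p'$ by (T3). Take distinct tuples with $f[p]=f'[p']$, and add one probe at $(f[p],r)$.

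Add a first anchor for $(f[q],q)$ and a second anchor for $(f'[q'],q')$. The $J$-values are all values of the second anchor. The $K$-values are the values of the site, or sites, on the hazard.

The following values are *fixed*: the $v_i$, the common values on $X\cap X'$, and the values of all anchors except second anchors. A value of a piece is *private* if it is not fixed, not a $J$-value and not a $K$-value. Every value that links two consecutive non-anchor tuples within a piece is private. In Cases A and B, this is where independence is used.

The pieces and anchors form a starred database $B$. Let $M$ be its completion from Lemma 7.

**The database.** Let $\gamma$ choose for each $i\in I$ a triple $\gamma(i)=(i,j,k)\in\mathcal T$. Using new names, the map $h_\gamma$ renames the values of piece $i$ as follows:

- a private value $w$ becomes $(w,\gamma(i))$;
- the $J$-value at attribute $x$ of its site or anchor becomes $(j,x)$;
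- the $K$-value at attribute $x$ of its site becomes $(k,x)$.

All other values are unchanged. Let $D=\bigcup_\gamma h_\gamma(M)$. The image of a tuple depends on boundedly many choices $\gamma(i)$, so $D$ is computable in polynomial time.

The image of a tuple of piece $i$ depends only on $\tau=\gamma(i)$, and we call it the *$\tau$-copy*. Let $T$ consist of the images of the anchors. In Case C, the second anchors contribute exactly one trusted tuple for each $j\in J$. Let $s_\tau$ be the $\tau$-copy of the site that carries the $K$-values and is reached from the first tuple. Finally, set $t_a=s_{\tau_a}$.

**Correctness.** Let $P\supseteq T$ be a repair. We make two observations.

First, the slots that link the pattern are each filled by only one tuple of $M$, and the name of a private value records its triple. So if $P$ contains the $\tau$-copy of a non-anchor tuple, it contains the $\tau$-copies of all tuples that follow it in the piece. For the same reason, $P$ contains a copy of the first tuple of every piece. In Cases B and C this is forced by the anchors. In Case A it follows by induction on $i$, because every copy of the last tuple of piece $i$ demands $(v_{i+1},q)$. In Case C, for every $j\in J$, the repair also contains the $\tau$-copy of a second tuple for some $\tau$ containing $j$.

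Second, suppose that distinct triples share their element of $K$. By linearity they share nothing else. Hence their copies of sites carrying $K$-values agree exactly on the hazard, and so they conflict. In Cases A and B, the same holds for $J$.

Let $\mu$ be the set of triples $\tau$ such that $P$ contains the $\tau$-copy of a site carrying $K$-values. By the first observation, $\mu$ covers $I$. By the second, it covers each element of $K$ at most once. So it covers each element of $I\cup K$ exactly once. In Case C, it also covers $J$. In Cases A and B, each triple of $\mu$ has both of its sites in $P$, so the elements of $J$ in these triples are distinct. Thus $\mu$ is a perfect matching, and $s_\tau\in P$ iff $\tau\in\mu$.

Conversely, let $\gamma$ list a perfect matching. Then $h_\gamma$ is injective, so $h_\gamma(M)$ is a repair containing $T$. This repair, and every repair containing it, yields the matching $\gamma$. The claim now follows from Lemma 8. ∎

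## 5 The Limits of Fixed Dependencies

We now turn to the algorithms and to inexpressibility. Let $D^*$ be the largest subset of $D$ without open slots. It is computed by repeatedly deleting tuples that demand an open slot, and it contains every repair. The next two lemmas show that only role slots matter.

**Lemma 10.** *Let $f$ fill a slot $(v,q)$ that is open in $S$. Every slot that is open in $S\cup\{f\}$ but not in $S$ has the form $(f[p],r)$ for an arc $(q,p,r)$.*

*Proof.* Such a slot is $(f[p],r)$ with $p\Rightarrow r$. Suppose that $p=q$. Since $S$ fills $(v,p_0)$ for some $p_0\Rightarrow q$, it fills or demands $(v,r)$ by (1). This is a contradiction. ∎

**Lemma 11.** *Every conflict-free $S\subseteq D^*$ without open role slots is contained in a repair.*

*Proof.* Let $(v,q)$ be open in $S$, and add a tuple $f\in D^*$ that fills it. Since $q$ is not a role, it has no hazard and no arc to a role. As $f$ agrees with no tuple of $S$ on $q$, it causes no conflict. By Lemma 10, it opens no role slot. Repeat until no slot is open. ∎

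### 5.1 Few Trusted Tuples

**Theorem 12.** *If $\Sigma$ is not wide, then $\mathrm{Ext}(\Sigma)$ is decidable in time $|D|^{O(|T|+1)}$.*

*Proof.* Call a role *cyclic* if it lies on a cycle of the role graph. A cyclic role has exactly one outgoing arc in that graph, and all its hazards contain the exit. Hence these arcs permute the cyclic roles.

We call a cyclic role $q$ and its exit $p$ the *ends* of their relation. This is well defined. Let $q'\neq q$ be another cyclic role of the relation, with arc $(q',p',r')$. If $p'\neq q$, then $(q,p',r')$ is an arc, so $q$ and $q'$ have the same successor. Thus $p'=q$, and symmetrically $p=q'$.

For an arc $(q,p,r)$ on a cycle, we call the ends $p$ and $r$ *partners*. The only role $r'$ with $p\Rightarrow r'$ is $r$. By (1), the only possible role $r'$ with $r\Rightarrow r'$ is $p$. It follows that every end has exactly one partner. In a relation with ends, we therefore have:

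- **(a)** Two tuples that differ on both ends do not conflict.
- **(b)** If $e$ is an attribute of the relation and $e\Rightarrow r$ for a role $r$, then $e$ is an end and $r$ is its partner.

**The algorithm.** Let $c$ be a sufficiently large constant depending on $\Sigma$. Try every conflict-free $T'$ with $T\subseteq T'\subseteq D^*$ and $|T'|\le c|T|$ whose open role slots all lie at ends.

For each $T'$, build a graph $H$. Its vertices are the slots $(v,e)$ that are not filled in $T'$, where $v$ occurs in $D$ and $e$ is an end. A tuple of $D^*$ whose two end slots are vertices gives an edge between them. Further, an *idle* edge joins vertices $(v,e)$ and $(v,e')$ if $e,e'$ are partners and neither vertex is an open role slot of $T'$.

A vertex $(v,r)$ is *required* if $r$ is a role and either the slot is open in $T'$, or $p\Rightarrow r$ for the partner $p$ of $r$. Accept if some matching of $H$ covers all required vertices. This can be tested in polynomial time by weighted matching [20].

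**Soundness.** Add the tuples of such a matching to $T'$. By (a), the result is conflict-free. The open role slots of $T'$ are now filled. By (b), a role slot demanded by a new tuple lies at the partner of one of its ends. If this slot is not filled in $T'$, it is required. Its idle edge is unavailable, so a tuple fills it. Lemma 11 now gives a repair containing $T$.

**Completeness.** Let $P\supseteq T$ be a repair. Start with $S=T$. While $S$ has an open role slot, add a tuple of $P$ that fills one, giving priority to non-cyclic roles.

The non-cyclic roles induce an acyclic graph, and no arc leads to them from a cyclic role. By Lemma 10, there are thus $O(|T|)$ steps at non-cyclic roles. They all come first, and they leave $O(|T|)$ open role slots.

Each later step closes a role slot and opens at most one. Call it a *collision* if the exit slot of the new tuple was already filled. A collision opens no role slot, so there are $O(|T|)$ collisions. In every other later step, the new tuple is the first to fill each of its end slots.

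Let $T_1$ consist of $T$ and the tuples added at non-cyclic roles or in collisions. No two tuples of $S\setminus T_1$ share an end slot. Let $T'$ consist of $T_1$ and the tuples of $S$ that share an end slot with a tuple of $T_1$. Then $|T'|\le3|T_1|$. By the priority rule and (b), all open role slots of $T'$ lie at ends.

The tuples of $S\setminus T'$ form a matching of $H$ that covers these slots. If a required vertex $(v,r)$ remains uncovered, it is not filled in $S$. Since $S$ has no open role slot, the slot with value $v$ at the partner of $r$ is not filled either. We add the idle edge between them. ∎

### 5.2 Thin Dependencies via Bipartite Matchings

In this subsection, $\Sigma$ is thin. By (T1) and (T4), the role graph is a disjoint union of directed paths and cycles, which we call *chains*. By (T1), two conflicting tuples that differ on a role $q$ agree on $X_q$.

**Lemma 13.** *Distinct roles of one relation lie in different chains.*

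*Proof.* Otherwise, take a shortest path $q_0,\dots,q_k$ between distinct roles of one relation, with exits $p_0,\dots,p_{k-1}$. By (T3), $p_0=q_k$. Hence $q_k\Rightarrow q_1$, so $q_1\neq q_k$ and $k\geq 2$. Now $p_{k-1}\Rightarrow q_k\Rightarrow q_1$, and $q_{k-1}$ has only one arc. So (1) gives $p_{k-1}=q_1$. Then $q_1$ and $q_{k-1}$ are distinct roles of one relation, contradicting minimality. ∎

A *token* is a pair $(q,x)$, where $q$ is a role and $x$ assigns values of $D$ to the attributes in $X_q$. A tuple $f$ of $q$'s relation *uses* the token $(q,f[X_q])$. For $T\subseteq D$, we define a bipartite graph $G_T$.

- The left vertices are the role slots over values of $D$ that are not filled in $T$.
- The right vertices are the tokens not used in $T$, and one spare vertex for each role slot over values of $D$.
- For each $f\in D^*$ that fills a left vertex $(v,q)$, a *real* edge joins this vertex to $(q,f[X_q])$, if that token is present.
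- A left vertex $(v,q)$ that is not open in $T$ has an *idle* edge. If an arc from a role $q^-$ enters $q$, this edge goes to the token $(q^-,v)$. Otherwise, it goes to the spare vertex of the slot.

In the last item, the token $(q^-,v)$ is present, because any tuple using it demands $(v,q)$.

**Theorem 14.** *Let $\Sigma$ be thin. A set $T$ is contained in a repair of $D$ iff $T$ is a conflict-free subset of $D^*$ and $G_T$ has a matching that covers all left vertices. In particular, $\mathrm{Ext}(\Sigma)$ is in P.*

*Proof.* Let $P\supseteq T$ be a repair. Match each left vertex filled in $P$ along the real edge of a tuple of $P$ that fills it. By (T2), the tokens obtained are distinct and are not used in $T$. Every other left vertex is not demanded in $P$. So it has an idle edge, whose right endpoint is still free.

Conversely, take such a matching. We may assume that it contains all edges to spare vertices. Let $W$ be the set of slots matched by real edges, and let $f_s$ be a tuple giving the edge of $s\in W$. The definition of $G_T$ yields:

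- **(i)** Every open role slot of $T$ is in $W$. If no arc of the role graph enters $q$, every slot of $W$ at $q$ is open in $T$.
- **(ii)** If $s=(v,q)\in W$ and $(q,p,r)$ is an arc of the role graph, then $(f_s[p],r)$ is in $W$ or is filled in $T$.
- **(iii)** The tuple $f_s$ conflicts with no tuple of $T$, and with no $f_{s'}$ where $s'$ has the same role as $s$.

For (ii), note that $s$ has taken the token which that slot would need for its idle edge.

Start with $S=T$ and process the chains one after another. While $S$ has an open slot $s=(v,q)$ with $q$ in the current chain $\Gamma$, do the following.

1. If $s\in W$, insert $f_s$ and delete all tuples that conflict with it.
2. If $s\notin W$, delete all tuples that demand $s$.

The set $S$ remains a conflict-free subset of $D^*$. By (iii) and (i), no tuple of $T$ is deleted.

**Claim 1.** *Every role slot opened by such a step has its role in $\Gamma$.*

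In step 1, the insertion is covered by Lemma 10. A deleted tuple differs from $f_s$ on $q$, so it agrees with $f_s$ on $X_q$. By (T3), $f_s$ fills all its role slots except the one at $q$.

In step 2, let $g$ be deleted, with $g[p]=v$ and $p\Rightarrow q$. Any role $r\neq p$ of its relation has the arc $(r,p,q)$, and hence lies in $\Gamma$. The slot $(v,p)$ does not become open. By (1), a tuple demanding it would fill or demand $s$, and no such tuple remains. This proves the claim.

**Claim 2.** *While $\Gamma$ is processed, no tuple $f_{s'}$ with $s'=(w,r)\in W$ and $r\in\Gamma$ is deleted.*

For step 1, this follows from Lemma 13 and (iii). For step 2, note that $s$ is not in $W$ and is neither filled nor open in $T$. Suppose that $f_{s'}[p]=v$ with $p\Rightarrow q$. By (ii) we must have $p=r$, so $w=v$ and $r\Rightarrow q$.

If no arc of the role graph enters $r$, then $T$ demands $s'$ by (i). By (1), $T$ then fills or demands $s$, a contradiction. Otherwise, let $(r^-,p',r)$ be that arc. It is the only arc of $r^-$, so (1) gives $p'=q$. Thus $r^-$ and $q$ are distinct roles of one relation in $\Gamma$, contradicting Lemma 13. This proves the claim.

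By Claim 2, step 1 occurs at most $|W|$ times for $\Gamma$. Step 2 shrinks $S$, so the processing of $\Gamma$ terminates. By Claim 1, no role slot is open after all chains have been processed. Lemma 11 completes the proof. ∎

The matching criterion limits how much the rest of a database can say about $n$ tuples, however large the database is.

**Theorem 15.** *Let $\Sigma$ be thin. As $D$, $T\subseteq D$ and $t_1,\dots,t_n\in D$ vary, only $2^{O(n^3)}$ different families arise as*
$$\mathcal K=\bigl\{E\subseteq\{1,\dots,n\}\ \bigm|\ T\cup\{t_i\mid i\in E\}\text{ is contained in a repair of }D\bigr\}.$$
*Moreover, there is an AF whose extensions have no encoding under any of the admissible, complete, preferred, stable, semi-stable and stage semantics.*

*Proof.* Consider real vectors indexed by the right vertices of $G_\emptyset$. For each left vertex $s$, let $y_s$ be supported on its neighbours along real edges, and let $y'_s$ be supported on all its neighbours. Choose all non-zero entries algebraically independent. For $T'\subseteq D$, let the family $\Phi(T')$ consist of

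- $y_s$ for each role slot $s$ that is open in $T'$,
- $y'_s$ for each role slot $s$ that is neither open nor filled in $T'$, and
- the unit vector of each token used in $T'$.

A square matrix with algebraically independent non-zero entries is non-singular iff its support has a perfect matching. The unit vectors have the effect of deleting the used tokens. Hence $G_{T'}$ has a matching covering its left side iff $\Phi(T')$ is linearly independent.

Each $t_i$ fills or demands $O(1)$ slots and uses $O(1)$ tokens. Call the $O(n)$ vectors belonging to these slots and tokens *variable*. The non-variable members of $\Phi(T\cup\{t_i\mid i\in E\})$ form a family $\Phi_0$ that does not depend on $E$. If $\Phi_0$ is dependent, then $\mathcal K$ is empty. Otherwise, the variable vectors modulo the span of $\Phi_0$ represent a matroid on $O(n)$ elements.

By Theorem 14, a non-empty $\mathcal K$ is determined by this matroid and $O(n^2)$ further bits. These bits record which $t_i$ lie in $D^*$, and which conflict with $T$ or with each other. They also record which of the relevant slots and tokens are filled, demanded or used by $T$ and by each $t_i$. For $k\ge12$, there are at most $2^{k^3/4}$ representable matroids on $k$ elements [19]. This gives the bound.

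For the second statement, let $\mathcal B$ be a non-empty family of 4-element subsets of $\{1,\dots,n\}$. Define an AF whose arguments are $1,\dots,n$ and one argument $a_E$ for each $E\in\mathcal B$. The argument $a_E$ attacks every other $a_{E'}$ and every $i\notin E$.

The preferred extensions are the sets $E\cup\{a_E\}$. They are all stable, and hence they are also the semi-stable and the stage extensions. Under each of the six semantics, a 4-element subset of $\{1,\dots,n\}$ therefore lies in an extension iff it belongs to $\mathcal B$. An encoding would give a family $\mathcal K$ whose 4-element members are exactly $\mathcal B$. There are $2^{\binom n4}-1$ choices for $\mathcal B$, so for large $n$ some choice has no such $\mathcal K$. ∎

We can now prove the results stated in Section 3.

*Proof of Theorem 5.* From $\mathcal F$, one can compute in polynomial time a circuit that accepts $\sigma(\mathcal F)$. So Theorem 9 gives the encodings in items 1 and 2. It also gives the hardness claims, because a circuit is satisfiable iff the trusted set of its encoding lies in a repair.

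For medium $\Sigma$, Theorem 12 places $\mathrm{Cred}(\Sigma)$ in P. Suppose that encodings with boundedly many trusted tuples were computable in polynomial time. Applying Theorem 12 to $T\cup\{t_a\}$ would then decide in polynomial time whether $a$ lies in a $\sigma$-extension, so P = NP. Item 3 follows from Theorems 14 and 15. ∎

*Proof of Corollary 6.* For wide $\Sigma$, the single anchor in Theorem 9 can be taken to be a fixed tuple. Otherwise, enumerate the matches of the query in $D$. Each involves boundedly many tuples, so Theorem 12 tests in polynomial time whether it lies in a repair. ∎

## 6 Discussion, Conclusion, and Future Work

We classified the fixed sets of FDs with non-empty left-hand sides and unary IDs by their ability to express Dung's frameworks. The mere presence of both kinds of dependencies says little, as Example 1 reaches all three classes by changing a single FD. The only obstacle to encoding all frameworks is thinness, which reduces keeping a set of tuples to bipartite matching.

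**Other Semantics.** Theorem 9 applies to every semantics whose extensions can be recognized in polynomial time. This includes the complete and grounded semantics, for which [15] asks for suitable constraints. With auxiliary tuples and one trusted tuple, the two dependencies of $\Sigma_1$ suffice. We make no claim about the version of that question with exactly one tuple per argument. Preferred, semi-stable and stage extensions have encodings over every set that is not thin, but our construction does not bound their size polynomially.

**Covering Repairs.** Trust can be expressed by the fully covering repairs of [15]. Add an unconstrained column to every relation. In these columns, give each trusted tuple its own value, and reuse one of these values for all other tuples. If $T\ne\emptyset$, a repair retains every value of the new columns iff it contains $T$.

**Outlook and Future Research Directions.** Corollary 6 classifies sets of dependencies, and a finer result would classify each pair of a set and a query. It is also open here when extensions and repairs can be put in bijection. Finally, Lemma 7 renames columns separately, which is not possible for IDs of higher arity. Such IDs will need a different approach.
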